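\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

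\begin{document}
\title{When Is MAP Decoding Calibrated to Some Loss?\\ Reflection Groups and Decomposable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional random fields (CRFs) decoded by MAP assignment are said to be calibrated to no loss in general. We determine the exceptions. A CRF with MAP decoding, or with any decoding that ignores the scale of the scores, is Fisher consistent to some nondegenerate loss only if its sufficient statistics form one orbit of a finite reflection group. For MAP decoding the converse holds. Among factor graphs, this leaves only those with disjoint factors. We then let the potential and the link vary over all convex surrogates of logistic type. On a factor graph with at least $172$ labels per variable, a consistent choice of surrogate, scale-invariant decoding and loss exists if and only if the model is decomposable. Thus Viterbi decoding on chains and trees becomes consistent to a weighted Hamming loss after a change of potential, while on cycles and grids with many labels no such repair exists for any loss.
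\end{abstract}

\section{Introduction}

A structured predictor typically computes a vector of scores $v$ and returns the output $y$ that maximizes $\ip{v}{\phi(y)}$, where $\phi$ lists the parts of $y$. This rule is called MAP decoding. The scores are learned by minimizing a convex surrogate, very often the negative log-likelihood of a conditional random field \cite{lafferty}.

Nowak-Vila, Bach and Rudi \cite{nbr19} describe smooth surrogates by a potential $h$ and a link $t$. They show that a CRF is consistent to every loss that is affine in $\phi$, provided one decodes from the marginals. They contrast this with MAP decoding, which they write as a zero-temperature limit. They remark that it is in general calibrated to no loss, although multinomial logistic regression is an exception \cite[Sec.~5.1 and App.~E.2]{nbr19}; see also \cite{blondel}. This remark raises two questions. For which statistics $\phi$ does a CRF with MAP decoding minimize \emph{some} loss? When it does not, can another potential or link help?

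Earlier results on argmax decoding mostly fix a task loss or a max-margin surrogate, or give a free score to every output. They include calibration bounds for quadratic surrogates \cite{osokin}, negative and positive results for structured max and comp-sum losses \cite{mao}, the max-min margin surrogate \cite{nbr20}, and conditions on the losses to which the structured SVM is consistent \cite{nrb22,fei}. Closest in spirit is \cite{calauzenes}, which asks which ranking losses can be learned by convex surrogates followed by sorting. To our knowledge, the output structures for which a suitable loss exists have not been classified.

We answer both questions in the setting of Sec.~\ref{sec:setting}. For CRFs, a loss exists exactly when $\phi(\calY)$ is an orbit of a finite reflection group, and we then list all such losses (Thm.~\ref{th:crf}). For general logistic-type surrogates, we reduce the question to a property of the marginal polytope (Thm.~\ref{th:general}). In Sec.~\ref{sec:structures} we decide this property for factor graphs with large alphabets: it holds exactly for decomposable models (Thm.~\ref{th:graphs}). The negative parts of these theorems cover all nondegenerate losses and all scale-invariant decodings at once.

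The property of the polytope is a form of the balance condition that Dobbins \cite{dobbins}, following Broadie \cite{broadie}, used to study antiprisms. Our obstruction follows his strategy of forcing an unbalanceable polygon to appear rigidly inside a larger polytope. His polytope is built for that purpose. We show that such a polygon is already present in every non-decomposable model with enough labels.

\section{Setting}\label{sec:setting}

\subsection{Losses and Marginal Polytope}

Let $\calY$ be finite, with $|\calY|\geq2$, and let $\phi:\calY\to\R^r$. We assume that the $\phi(y)$ are distinct vertices of the \emph{marginal polytope} $\calM=\hull(\phi(\calY))$. This says that every output is the unique MAP assignment for some scores, and it holds for all injective $0/1$ encodings. By taking coordinates in the affine hull, we may assume that $\calM$ is full-dimensional.

We identify a nonempty face of $\calM$ with its set of labels $F\subseteq\calY$, and write $\relint F$ for its relative interior. The smallest face containing $u\in\calM$ is $F(u)$. The normal cone $N_y$ is the set of $v$ for which $y$ maximizes $\ip{v}{\phi(\cdot)}$.

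For a distribution $q$ on $\calY$ and a loss $L:\calY\times\calY\to\R$, let
\[
\mu(q)=\mathbb{E}_{Y\sim q}\,\phi(Y),\qquad \Opt(q)=\argmin_{z\in\calY}\ \mathbb{E}_{Y\sim q}\,L(z,Y).
\]
The loss is \emph{nondegenerate} if $L(y,y)<L(z,y)$ for all $z\neq y$. Some condition of this kind is needed, since every method is consistent to a constant loss. We assume nothing else about $L$.

\subsection{Logistic-Type Surrogates and Scale-Invariant Decoding}

Write $D_h(u',u)=h(u')-h(u)-\ip{u'-u}{\nabla h(u)}$. The next definition is a precise version of the logistic-type surrogates of \cite{nbr19}, whose potential has domain $\calM$. We add the requirement that a label declared impossible receives an infinite penalty, as it does under the logarithmic loss.

\begin{definition}[Logistic-type surrogate]\label{def:logistic}
A surrogate $S(v,y)=D_h(\phi(y),t^{-1}(v))$ is of \emph{logistic type} if:
\begin{itemize}
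\item[(A1)] $h$ is continuous and strictly convex on $\calM$ and differentiable on $\inter\calM$, and the link $t:\inter\calM\to\R^r$ is a homeomorphism;
\item[(A2)] $S(\cdot,y)$ is convex for every $y$;
\item[(A3)] $D_h(\phi(y),u_n)\to\infty$ whenever $u_n\in\inter\calM$ converges to a point $u$ with $y\notin F(u)$.
\end{itemize}
The link is \emph{canonical} if $t=\nabla h$.
\end{definition}

\begin{example}[CRF and Sinkhorn surrogates]
The CRF surrogate is $S(v,y)=A(v)-\ip{v}{\phi(y)}=-\log q_v(y)$, where $A(v)=\log\sum_ye^{\ip{v}{\phi(y)}}$. Its potential $A^*$ is the negative maximum entropy, and $t^{-1}=\nabla A$ is a diffeomorphism onto $\inter\calM$ \cite{wainwright}. Other examples are the Sinkhorn potential $\sum u_{ij}\log u_{ij}$ on doubly stochastic matrices, and the binary exponential and probit losses, whose links are not canonical.
\end{example}

If $q$ has full support, the expected surrogate has the unique minimizer $t(\mu(q))$. Given a decoding $d:\R^r\to\calY$, we say that $(S,d)$ is \emph{Fisher consistent} to $L$ if
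\[
d(t(\mu(q)))\in\Opt(q)\quad\text{for all $q$ of full support.}
\]
As in \cite{nbr19}, $q$ need not belong to the exponential family.

A \emph{MAP decoding} is any $d$ with $v\in N_{d(v)}$ for all $v$, with ties broken by a fixed order. More generally, $d$ is \emph{scale-invariant} if $d(\gamma v)=d(v)$ for all $\gamma>0$. This class contains every algorithm that only compares linear combinations of scores, such as beam search or max-product message passing. It also contains rounded LP relaxations.

\begin{lemma}[Form of the loss]\label{lem:form}
Let $S$ be of logistic type and $d$ scale-invariant, and suppose that $(S,d)$ is Fisher consistent to a nondegenerate $L$. Then, with $c=t^{-1}(0)$,
\begin{equation}\label{eq:form}
L(z,y)=a(y)-\ip{\psi(z)}{\phi(y)-c}
\end{equation}
for some $a:\calY\to\R$ and $\psi:\calY\to\R^r$. Put
\[
\Opt(u)=\argmax_z\ \ip{\psi(z)}{u-c},\qquad \calH_0(z)=\{u\in\R^r: z\in\Opt(u)\}.
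\]
Then $V_z:=t(\calH_0(z)\cap\inter\calM)$ is the closure of $d^{-1}(z)$, and in particular it is a closed cone. The points $v$ with $\Opt(t^{-1}(v))=\{z\}$ are dense in $V_z$.
\end{lemma}

The $\calH_0(z)$ are the calibration sets of \cite{nbr19}. They are the normal cones of the polytope $\calQ=\hull(\psi(\calY))$, translated by $c$. By nondegeneracy the $\psi(z)$ are distinct vertices of $\calQ$, and $\phi(z)$ is the only vertex of $\calM$ in $\calH_0(z)$.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Conditional Random Fields and Reflection Groups}

An invertible affine change of $\phi$, together with the dual linear change of $v$, affects neither the CRF nor MAP decoding. In this subsection we therefore normalize $\phi(Y)$ to have mean zero and identity covariance for uniform $Y$. Every affine symmetry of $\phi(\calY)$ is then an orthogonal map.

\begin{theorem}[Calibration of CRFs]\label{th:crf}
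The following are equivalent.
\begin{itemize}
\item[(i)] The CRF surrogate with some scale-invariant decoding is Fisher consistent to some nondegenerate loss.
\item[(ii)] $\phi(\calY)$ is one orbit of a finite group generated by reflections.
\end{itemize}
In this case, the losses in (i) are exactly
\[
L(z,y)=a(y)-\ip{\psi(z)}{\phi(y)},
\]
where the $\psi(z)$ are the vertices of a polytope with normal cones $N_z$. The decoding must return a maximizer of $\ip{v}{\phi(\cdot)}$, and every MAP decoding works. Moreover, the endpoints of each edge of $\calM$ are exchanged by a reflection that preserves $\phi(\calY)$.
\end{theorem}

The proof is in Appendix~\ref{app:crf}. On a decision boundary, a sum of exponentials must vanish at every temperature. This forces the vertices to cancel in pairs, and the pairing is a reflection.

One can apply the theorem to the calibrated decoding of \cite{nbr19}, for a nondegenerate loss affine in $\phi$. It shows that temperature scaling changes some prediction of this decoding unless (ii) holds.

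\begin{example}[Reflection orbits]
Condition (ii) holds for one-hot vectors, for $\{-1,1\}^k$, for subsets of a fixed size, for rank vectors of permutations, and for binary words of even weight and length at least three. Taking $\psi=\phi$ gives the 0-1 loss in the first case, Spearman's loss for rank vectors, and the Hamming loss in the other cases.
\end{example}

\subsection{General Potentials and Links}

\begin{definition}[Centered loss]
A loss of the form \eqref{eq:form}, with $c\in\inter\calM$, is \emph{centered} if every face $F$ of $\calM$ has a point $c_F\in\relint F$ with $\Opt(c_F)=F$.
\end{definition}

In words, each face is the support of a distribution whose Bayes outputs are exactly the labels of that face. Taking $F$ to be a vertex shows that a centered loss is nondegenerate. A related condition, that Bayes outputs have positive probability, is used as a sufficient condition for max-margin methods in \cite{nbr20,nrb22}.

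\begin{theorem}[Calibration of logistic-type surrogates]\label{th:general}
For a nondegenerate loss $L$, the following are equivalent.
\begin{itemize}
\item[(i)] Some logistic-type surrogate with some scale-invariant decoding is Fisher consistent to $L$.
\item[(ii)] Some logistic-type surrogate with canonical link and strongly convex potential is Fisher consistent to $L$ under MAP decoding.
\item[(iii)] $L$ is centered.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:general}. In case (ii), MAP decoding agrees with the calibrated decoding of \cite{nbr19} up to ties. By \cite[Thms.~4.2 and 4.4]{nbr19}, the excess risk is then at most a constant times the square root of the excess surrogate risk, for all data distributions.

\section{Analysis of Specific Structures}\label{sec:structures}

\subsection{Factor Graphs}

Let $\calY=[k]^n$ with $k\geq2$. Let $C_1,\dots,C_m$ be subsets of $[n]$, called \emph{factors}, which cover $[n]$ and none of which contains another. The statistic $\phi(y)$ concatenates the one-hot encodings of the $y_{C_j}$. Its affine functions form the space
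\[
U=\Big\{y\mapsto\sum\nolimits_jf_j(y_{C_j})\Big\}.
\]
The model is \emph{decomposable} if the factors can be ordered so that, for each $j\geq 2$, the set $C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in one earlier factor. Equivalently, the graph joining variables that share a factor is chordal and each of its cliques lies in a factor \cite{beeri}.

\begin{theorem}[Factor graphs]\label{th:graphs}
\leavevmode
\begin{itemize}
\item[(1)] The CRF surrogate with some scale-invariant decoding is Fisher consistent to some nondegenerate loss if and only if the factors are pairwise disjoint.
\item[(2)] If the model is decomposable, there are weights $w_j>0$ and a logistic-type surrogate that is Fisher consistent, under MAP decoding, to
\[
L_w(z,y)=\sum\nolimits_jw_j\,1(z_{C_j}\neq y_{C_j}).
\]
\item[(3)] If the model is not decomposable and $k\geq172$, no logistic-type surrogate with any scale-invariant decoding is Fisher consistent to any nondegenerate loss.
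\end{itemize}
\end{theorem}

Parts (1) and (2) are proved in Appendix~\ref{app:positive}, and part (3) in Appendix~\ref{app:negative}. The following table records whether a loss exists.

\begin{center}
\begin{tabular}{lcc}
\toprule
Model & CRF & Some logistic-type surrogate\\
\midrule
Disjoint factors & yes & yes\\
Other decomposable models (chains, trees) & no & yes\\
Non-decomposable, $k\geq172$ (cycles, grids) & no & no\\
\bottomrule
\end{tabular}
\end{center}

The potential in (2) can be taken to be a weighted squared norm plus a truncated entropy; see \eqref{eq:explicit}. The weights decrease along the ordering of the factors, each being small enough given the previous ones. We make no claim about their ratios.

\begin{remark}[Scope of part (3)]
The constant $172$ is not optimized, but some bound is needed: three binary variables with pairwise factors admit a centered loss (Appendix~\ref{app:positive}). The restriction to logistic type is also needed. The quadratic surrogate $\frac12\|v-\phi(y)\|^2$ with MAP decoding is consistent to $L_w$ with equal weights on every factor graph. Sparse surrogates such as SparseMAP \cite{niculae} do not satisfy Def.~\ref{def:logistic}, and our results do not cover them.
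\end{remark}

\subsection{Graph Matching}

Let $\calY$ be the set of permutations of $[m]$, encoded by permutation matrices.

\begin{proposition}[Matchings]\label{prop:matching}
For $m\geq3$, the CRF surrogate with a scale-invariant decoding is Fisher consistent to no nondegenerate loss. For $m\geq4$, the same holds under MAP decoding for every logistic-type surrogate with canonical link whose potential is invariant under permutations of rows and columns. This includes the Sinkhorn potential.
\end{proposition}

We leave open whether a potential without this symmetry can succeed for all $m$.

\appendix
\section*{Organization of the Appendix}
\begin{itemize}
\item[\textbf{A.}] Form of the Loss
\item[\textbf{B.}] Conditional Random Fields
\item[\textbf{C.}] General Potentials and Links
\item[\textbf{D.}] Overlapping Factors, Decomposable Models and Matchings
\item[\textbf{E.}] Non-Decomposable Models
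\end{itemize}

\section{Form of the Loss}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
Every $z$ is the unique Bayes output for distributions close to the point mass at $z$. Hence $z=d(v)$ for some $v$. Let $q$ have full support and $\mu(q)=c$. As $\gamma\downarrow0$ we have $t^{-1}(\gamma v)\to c$, so $t^{-1}(\gamma v)=\mu(q_\gamma)$ for full-support distributions $q_\gamma\to q$. Since $d(\gamma v)=z$, we get $z\in\Opt(q_\gamma)$, and then $z\in\Opt(q)$.

Thus all outputs tie at every such $q$. For any $z,z'$, the linear form
\[
q\mapsto\sum\nolimits_yq(y)\big(L(z,y)-L(z',y)\big)
\]
therefore vanishes on the affine space $\{\sum_yq(y)=1,\ \mu(q)=c\}$. So $L(z,y)-L(z',y)$ is a linear function of $\phi(y)-c$. Fixing $z'$ gives \eqref{eq:form}.

The set $V_z$ is closed, and it contains $d^{-1}(z)$ by consistency. If $u\in\calH_0(z)\cap\inter\calM$ and $0<s<1$, then $u_s=(1-s)u+s\phi(z)$ is interior and $\Opt(u_s)=\{z\}$. Hence $d(t(u_s))=z$. Letting $s\to0$ proves the remaining claims.
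\end{proof}

\section{Conditional Random Fields}\label{app:crf}

The open chambers of a finite reflection group are the components of the complement of its mirrors. We use the fact that each closed chamber meets each orbit in exactly one point \cite[Sec.~1.12]{humphreys}. The sign computation below is a standard one for invariant convex functions \cite{eaton}.

\begin{proof}[Proof of Thm.~\ref{th:crf}]
\emph{(ii) implies (i).} Let $R$ be a reflection of the group, with unit normal $\alpha$. Then
\begin{equation}\label{eq:reflection}
\ip{v}{\phi(y)-R\phi(y)}=2\ip{v}{\alpha}\ip{\phi(y)}{\alpha}.
\end{equation}
If $v\in N_y$ lies in an open chamber, \eqref{eq:reflection} is nonnegative for every $R$. So $\phi(y)$ is the orbit point in the closure of that chamber. It follows that $N_y$ is the union of the closed chambers containing $\phi(y)$. Next,
\[
2e^{A(v)}\ip{\nabla A(v)}{\alpha}=\sum_y\ip{\phi(y)}{\alpha}\Big(e^{\ip{v}{\phi(y)}}-e^{\ip{v}{R\phi(y)}}\Big),
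\]
which has the sign of $\ip{v}{\alpha}$ by \eqref{eq:reflection}. So $v$ and $\nabla A(v)$ lie in the same closed chambers, and
\begin{equation}\label{eq:same}
v\in N_y\iff\nabla A(v)\in N_y.
\end{equation}
The losses listed in the theorem have $\calH_0(z)=N_z$. They are nondegenerate because the $\phi(y)$ have equal norms. By \eqref{eq:same}, MAP decoding is consistent to each of them.

\emph{(i) implies (ii).} Apply Lemma~\ref{lem:form}, where now $c=\nabla A(0)=0$. Take an edge $[\psi(z),\psi(z')]$ of $\calQ$ and put $\ell(u)=\ip{\psi(z)-\psi(z')}{u}$. Note that $\ell(\phi(z))>0$. The \emph{wall} $\calH_0(z)\cap\calH_0(z')$ is a cone of dimension $r-1$ in $\{\ell=0\}$. Since $t$ is a diffeomorphism, $V_z\cap V_{z'}$ contains a smooth hypersurface. Such a hypersurface is not covered by finitely many subspaces of codimension two. We can therefore choose $v\in V_z\cap V_{z'}$ such that all differences of vertices orthogonal to $v$ are parallel.

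Since $V_z\cap V_{z'}$ is a cone, $\ell(\nabla A(\gamma v))=0$ for all $\gamma>0$. That is,
\[
\sum\nolimits_y\ell(\phi(y))\,e^{\gamma\ip{v}{\phi(y)}}=0\qquad\text{for all }\gamma>0.
\]
Distinct exponentials are linearly independent, so $\ell$ sums to zero on each level set of $\ip{v}{\cdot}$ in $\phi(\calY)$. The level set of $\phi(z)$ thus contains a second vertex $\phi(z)+e$. By the choice of $v$, every level set lies on a line parallel to $e$, and so consists of one or two vertices. In the first case $\ell$ vanishes at the vertex. In the second it takes opposite values at the two vertices. In particular $\ell(e)\neq0$, and
\[
R(u)=u-2\,\frac{\ell(u)}{\ell(e)}\,e
\]
preserves $\phi(\calY)$. By our normalization, $R$ is the orthogonal reflection in $\{\ell=0\}$.

The reflections obtained from all edges of $\calQ$ generate a finite group, since they permute a finite spanning set. Every wall lies in a mirror, so each closed chamber lies in some $\calH_0(z)$. This chamber meets every orbit in $\phi(\calY)$, but $\calH_0(z)$ contains only the vertex $\phi(z)$. Hence there is a single orbit.

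The same argument shows that $\calH_0(z)$ is the union of the closed chambers containing $\phi(z)$, which is $N_z$. So $L$ has the stated form. By \eqref{eq:same} we have $V_z=N_z$, so $d$ returns a maximizer. Finally, each edge $\{z,z'\}$ of $\calM$ gives a wall $N_z\cap N_{z'}$, and the reflection in this wall exchanges $\phi(z)$ and $\phi(z')$.
\end{proof}

\section{General Potentials and Links}\label{app:general}

We use two elementary facts about polytopes.
\begin{itemize}
\item[(P1)] For $0<\tau<1$, let $\calM_\tau(y)=\tau\phi(y)+(1-\tau)\calM$. A point $u$ lies in this set if and only if $e(u)\geq\tau e(\phi(y))$ for every facet inequality $e\geq0$. Hence $u\in\calM_\tau(y)$ implies $y\in F(u)$. Conversely, a compact set of points $u$ with $y\in F(u)$ lies in a single $\calM_\tau(y)$.
\item[(P2)] Choose $c_F\in\relint F$ for every face. The simplices $\hull\{c_{F_1},\dots,c_{F_p}\}$, indexed by chains $F_1\subsetneq\dots\subsetneq F_p$, triangulate $\calM$. The relative interior of such a simplex lies in $\relint F_p$.
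\end{itemize}
For a centered loss, $\Opt(u)=F_1$ on the relative interior of the simplex in (P2). Therefore
\begin{equation}\label{eq:centered}
\Opt(u)\subseteq F(u)\ \text{ for all }u\in\calM,\qquad\text{and $\calQ$ and $\calM$ have the same faces,}
\end{equation}
where faces are compared as sets of labels. In Thm.~\ref{th:general}, (ii) trivially implies (i). We prove the other two implications.

\subsection{Consistency Forces a Centered Loss}

\begin{proof}[Proof that (i) implies (iii)]
Let $R_y$ be the recession cone of $S(\cdot,y)$, that is, the closed cone of directions along which this function never increases. By convexity, $v\in R_y$ as soon as $S(\gamma_nv,y)$ is bounded for some sequence $\gamma_n\to\infty$ \cite[Thm.~8.6]{rockafellar}.

\emph{Step 1: limits along rays.} We claim that
\begin{equation}\label{eq:ray}
\gamma_n\to\infty\ \text{ and }\ u_n:=t^{-1}(\gamma_nv)\to u\quad\Longrightarrow\quad F(u)=\{y:v\in R_y\}.
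\end{equation}
If $v\in R_y$, then $S(\gamma_nv,y)$ is bounded, and (A3) gives $y\in F(u)$. Conversely, let $y\in F(u)$. By (P1), $u_n=\tau\phi(y)+(1-\tau)u_n'$ with $u_n'\in\calM$ and a fixed $\tau>0$. Then
\[
\tau D_h(\phi(y),u_n)+(1-\tau)D_h(u_n',u_n)=\tau h(\phi(y))+(1-\tau)h(u_n')-h(u_n).
\]
The right side is bounded and both divergences are nonnegative. So $S(\gamma_nv,y)$ is bounded and $v\in R_y$. This proves \eqref{eq:ray}. Since $\calM$ is compact, it follows that the cones $R_y$ cover $\R^r$.

\emph{Step 2: $R_y=V_y$.} Put $u_s=(1-s)\phi(y)+sc$ and $g(s)=h(u_s)$. Then
\[
D_h(\phi(y),u_s)=g(0)-g(s)+sg'(s)\leq g(0)-2g(s)+g(2s)\to0\quad\text{as }s\to0.
\]
So $\inf S(\cdot,y)=0$. On the other hand, convexity gives
\[
D_h(\phi(y),u)\geq h(\phi(y))+h(u)-2h\big(\tfrac12(\phi(y)+u)\big).
\]
The right side is continuous on $\calM$ and positive for $u\neq\phi(y)$. Since $\calH_0(y)$ is a neighborhood of $\phi(y)$, some nonempty sublevel set of $S(\cdot,y)$ lies in $V_y$. As $V_y$ is a closed cone, this gives $R_y\subseteq V_y$.

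Now suppose $\Opt(t^{-1}(v))=\{y\}$. Then $v$ lies in no other $V_z$, hence in no other $R_z$, and so $v\in R_y$. Such points are dense in $V_y$, which proves $R_y=V_y$.

\emph{Step 3: faces of $\calQ$ are faces of $\calM$.} Since $c$ is interior, every face $F$ of $\calQ$ equals $\Opt(t^{-1}(v))=\{y:v\in V_y\}$ for some $v$. This set is unchanged when $v$ is multiplied by $\gamma>0$. Let $c_F$ be a limit point of $t^{-1}(\gamma v)$ as $\gamma\to\infty$. By \eqref{eq:ray} and Step 2, $F$ is a face of $\calM$ and $c_F\in\relint F$. By continuity, $F\subseteq\Opt(c_F)$.

\emph{Step 4: all faces of $\calM$ occur.} If $F=\calY$ in Step 3, then $c_F$ is interior. So $\gamma_nv$ converges, which forces $v=0$. Thus all outputs tie only at $c$, and $\dim\calQ=r$. Consequently every maximal chain of faces of $\calQ$ is a maximal chain of faces of $\calM$.

In an $r$-polytope, each proper face in a maximal chain can be replaced by exactly one other face, and these replacements connect all maximal chains. The chains of $\calQ$ are closed under the replacements in $\calM$, by uniqueness. Hence they are all the chains of $\calM$.

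\emph{Step 5: $\Opt(c_F)=F$.} Let $z\in\Opt(c_F)$. For $0<s<1$, the only optimal output at $(1-s)c_F+s\phi(z)$ is $z$. For small $s$, this point lies in a maximal simplex of (P2) with vertex $c_F$. The chain of that simplex starts with a label $y\in F$, which is optimal on the whole simplex. Hence $z=y\in F$.
\end{proof}

\subsection{Construction of the Potential}

We first build a polyhedral function with the right subgradients. We smooth it by infimal convolution, a device also used in \cite{cao}, and then average over temperatures to obtain an invertible link.

\begin{proof}[Proof that (iii) implies (ii)]
Let $\sigma(v)=\max_y\ip{v}{\phi(y)}$ and $\Gamma_v(u)=\sigma(v)-\ip{v}{u}$. The function $\Gamma_v$ is affine and nonnegative on $\calM$. Hence $u\in\tau u'+(1-\tau)\calM$ implies $\Gamma_v(u')\leq\Gamma_v(u)/\tau$. Choose $\tau\in(0,1)$ such that
\begin{equation}\label{eq:tau}
\calH_0(y)\cap\calM\subseteq\calM_\tau(y),\qquad \tfrac12(c_F+\phi(y))\in\tau c_G+(1-\tau)\calM
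\end{equation}
for all $y$ and $F$, where $G$ is the smallest face containing $F\cup\{y\}$. The first condition can be met by \eqref{eq:centered} and (P1). The second can be met because the midpoint lies in $\relint G$.

\emph{Step 1: a polyhedral function.} Put $b_F=(2+1/\tau)^{\dim F}$ and
\[
f_0(v)=\max_F\ \ip{v}{c_F}+b_F=\sigma(v)+\max_F\ \big(b_F-\Gamma_v(c_F)\big).
\]
Call the maximizing faces \emph{active} at $v$. Since $f_0\geq\sigma+1$, an active $F$ has $\Gamma_v(c_F)\leq b_F-1$. We claim that
\begin{equation}\label{eq:active}
\Gamma_v(\phi(y))\leq1\quad\Longrightarrow\quad\partial f_0(v)\subseteq\calH_0(y)\cap\calM.
\end{equation}
It suffices to show that every active $F$ contains $y$. Otherwise the face $G$ in \eqref{eq:tau} has larger dimension than $F$, and $\Gamma_v(c_G)\leq b_F/(2\tau)$. Then $b_G-\Gamma_v(c_G)>b_F$, so $F$ is not active.

\emph{Step 2: smoothing.} Let $\delta=\tau/\log|\calY|$ and $h_1=f_0^*+\delta A^*$. This function is continuous and strongly convex on its domain $\calM$. Its conjugate has a Lipschitz gradient and is given by
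\[
f_1(v)=\min_\theta\ f_0(v-\delta\theta)+\delta A(\theta)\ \geq\ \sigma(v)
\]
\cite[Thm.~16.4]{rockafellar}. At a minimizer $\theta$, with $v_0=v-\delta\theta$, we have
\[
u:=\nabla f_1(v)=\nabla A(\theta)\in\partial f_0(v_0).
\]
Thus $v_0$ is a subgradient of the polyhedral function $f_0^*$ at an interior point of $\calM$. So $\|v_0\|\leq\rho$ for a constant $\rho$ independent of $v$.

Choose $z$ with $v_0\in N_z$. By \eqref{eq:active} and \eqref{eq:tau}, $u\in\calM_\tau(z)$. The entropy of $q_\theta$ is $A(\theta)-\ip{\theta}{u}$, so $\Gamma_\theta(u)\leq\log|\calY|$. It follows that $\Gamma_\theta(\phi(z))\leq1/\delta$. If $v\in N_y$, then
\[
\Gamma_{v_0}(\phi(y))=\ip{v_0}{\phi(z)-\phi(y)}\leq\delta\ip{\theta}{\phi(y)-\phi(z)}\leq1.
\]
By \eqref{eq:active}, we conclude that $\nabla f_1(N_y)\subseteq\calH_0(y)$.

\emph{Step 3: averaging.} Define
\[
f(v)=\sum_{j\geq1}2^{-j}\,\frac{f_1(jv)}{j},\qquad\text{so that}\qquad\nabla f(v)=\sum_{j\geq1}2^{-j}\,\nabla f_1(jv).
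\]
Then $f\geq\sigma$, the gradient $\nabla f$ is Lipschitz, and $\nabla f(N_y)\subseteq\calH_0(y)$.

If $f$ is affine on a segment $[v,v']$, then so is every summand, and $\nabla f_1(jv)=\nabla f_1(jv')$ for all $j$. As $\nabla A$ is injective, $jv$ and $jv'$ have the same $\theta$. Hence $j\|v-v'\|\leq2\rho$ for all $j$, and $v=v'$. So $f$ is strictly convex. Its conjugate is
\[
h(u)=\min\Big\{\sum_j2^{-j}\,\frac{h_1(u_j)}{j}\ :\ u_j\in\calM,\ \sum_j2^{-j}u_j=u\Big\}.
\]
Indeed, by compactness of $\calM^{\mathbb N}$ this minimum is attained and defines a closed convex function with domain $\calM$, whose conjugate is $f$. The formula shows that $h$ is strictly convex on $\calM$. It is continuous there \cite[Thm.~10.2]{rockafellar}, and strongly convex because $\nabla f$ is Lipschitz. By Legendre duality \cite[Thm.~26.5]{rockafellar}, $t=\nabla h$ is a homeomorphism from $\inter\calM$ onto $\R^r$, with inverse $\nabla f$. The surrogate
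\[
S(v,y)=f(v)-\ip{v}{\phi(y)}+h(\phi(y))
\]
therefore satisfies (A1) and (A2), and it is consistent under MAP decoding.

For (A3), suppose that $\nabla f(v_n)\to u$ and that $S(v_n,y)$ is bounded along a subsequence. Along it, $\Gamma_{v_n}(\phi(y))$ is bounded because $f\geq\sigma$. So is $\Gamma_{\theta_n}(\phi(y))$, because $\|v_n-\delta\theta_n\|\leq\rho$. Thus $q_{\theta_n}(y)\geq p$ for some $p>0$. The term $j=1$ then gives $\nabla f(v_n)\in\calM_{p/2}(y)$, and hence $y\in F(u)$.
\end{proof}

\section{Overlapping Factors, Decomposable Models and Matchings}\label{app:positive}

\begin{proof}[Proof of Thm.~\ref{th:graphs}(1)]
If the factors are disjoint, $\calM$ is a product of simplices. Its vertices form an orbit of a product of symmetric groups, which is generated by reflections.

Otherwise some variable $i$ lies in two factors. The union $I$ of the factors containing $i$ is then contained in no factor. Let $z=(1,\dots,1)$, and let $z'$ differ from $z$ only by $z'_i=2$. Restricting the values of the variables defines a face, so $\{z,z'\}$ is an edge. Suppose that a loss exists. By Thm.~\ref{th:crf}, an affine reflection of $\phi(\calY)$ exchanges the endpoints of this edge. Let $\ell\in U$ be an equation of its mirror, so that $\ell(z)=-\ell(z')\neq0$.

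If the reflection moves $y$ to $y'$, then $\phi(y)-\phi(y')=\pm(\phi(z)-\phi(z'))$. So $\{y_C,y'_C\}=\{z_C,z'_C\}$ for every factor $C\ni i$. Consider the box where the variables of $I$ range over $\{1,2\}$ and the others equal $1$. Only $z$ and $z'$ are moved in this box, so $\ell$ vanishes at its other points. The alternating sum of $\ell$ over the box is thus $\pm2\ell(z)\neq0$. But this sum vanishes for every function in $U$, because no factor contains $I$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:graphs}(2)]
We use the one-hot coordinates. Then $L_w(z,y)=\sum_jw_j-\ip{\phi(z)}{\phi(y)}_w$, where $\ip{\cdot}{\cdot}_w$ gives weight $w_j$ to the $j$-th block. By Thm.~\ref{th:general}, it suffices to find $w$ and points $c_F\in\relint F$ with
\begin{equation}\label{eq:induction}
\argmax_z\ \ip{\phi(z)}{c_F}_w=F\qquad\text{for every face }F.
\end{equation}
The form \eqref{eq:form} then holds with $c=c_\calY$. We add the factors one at a time, starting from the model with no variables and a single output.

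Assume \eqref{eq:induction} for the current model. Let the next factor consist of a set $J$ of old variables, and of new variables with joint value $x$. Any function of $y_J$ lies in the current space $U$. A face $F'$ of the new model is the set of maximizers of some $f(y)+g(y_J,x)$ with $f\in U$. Maximizing first over $x$ shows that
\[
F'=\{(y,x):y\in F,\ x\in T_{y_J}\}
\]
for an old face $F$ and nonempty sets $T_s=\argmax_xg(s,x)$.

Let $u_J(s)$ be the affine function of $u$ giving the marginal probability of $y_J=s$. For $\varepsilon\geq0$, let $u^\varepsilon$ minimize
\[
\|u\|_w^2+\varepsilon\sum\nolimits_su_J(s)^2/|T_s|
\]
over the affine hull of $F$. This point depends continuously on $\varepsilon$, and $u^0=c_F$ by \eqref{eq:induction}. For small $\varepsilon>0$, it is therefore the mean of a distribution with support $F$. Draw $y$ from this distribution, and then $x$ uniformly from $T_{y_J}$. The resulting mean $c_{F'}$ lies in $\relint F'$.

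Give the new factor weight $\varepsilon$. The score of an output $(z,x)$ against $c_{F'}$ is
\[
\ip{\phi(z)}{u^\varepsilon}_w+\varepsilon\,1(x\in T_{z_J})\,u^\varepsilon_J(z_J)/|T_{z_J}|.
\]
It is constant on $F'$, by the first-order condition for $u^\varepsilon$. It is strictly smaller when $z\in F$ and $x\notin T_{z_J}$, because $u^\varepsilon_J(z_J)>0$. For small $\varepsilon$ it is also strictly smaller when $z\notin F$, by \eqref{eq:induction}. There are finitely many faces, so one $\varepsilon$ works for all of them.
\end{proof}

\paragraph{An explicit potential.} Take $\tau$ as in the first condition of \eqref{eq:tau}, for the loss $L_w$. Let $\chi(s)=s\log(s/\tau)-s+\tau$ for $s\leq\tau$, and $\chi(s)=0$ for $s\geq\tau$. Put
\begin{equation}\label{eq:explicit}
h(u)=\tfrac12\|u\|_w^2+\sum\nolimits_i\chi(u_i),\qquad u\in\calM.
\end{equation}
For a decomposable model, $\calM$ is cut out of its affine hull by the inequalities $u_i\geq0$ \cite{wainwright}. So $h$ with its canonical link is of logistic type. If $y\in\Opt(u)$, then $u_i\geq\tau$ wherever $\phi_i(y)=1$. Since $\chi'\leq0$, the output $y$ maximizes both $\ip{u}{\phi(\cdot)}_w$ and $\sum_i\chi'(u_i)\phi_i(\cdot)$. Every MAP output for $\nabla h(u)$ must then maximize both terms as well, so it belongs to $\Opt(u)$.

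\paragraph{Three binary variables with pairwise factors.} The only affine dependence among the eight vertices says that the even and the odd words have the same barycenter. In suitable coordinates, these words form two regular tetrahedra centered at $0$ in orthogonal copies of $\R^3$. The proper faces are the nonempty sets $E\cup O$, where $E$ and $O$ are proper subsets of the two tetrahedra. Let $x_E$ be the positive multiple of $\sum_{y\in E}\phi(y)$ that has inner product $1$ with each vertex of $E$, with $x_\emptyset=0$, and define $x_O$ in the same way. The inner product of $x_E+x_O$ with a vertex is $1$ on $E\cup O$ and at most $0$ elsewhere. A positive multiple of this vector lies in $\relint(E\cup O)$. Hence $-\ip{\phi(z)}{\phi(y)}$ is a centered loss.

\begin{proof}[Proof of Prop.~\ref{prop:matching}]
For the CRF, suppose that an affine reflection exchanges the endpoints of the edge $\{\mathrm{id},(12)\}$. Let $\ell$ be an equation of its mirror. The reflection moves only permutations that preserve $\{1,2\}$. Hence the signed sum of $\ell$ over the six permutations of $\{1,2,3\}$ equals $2\ell(\mathrm{id})\neq0$. But this signed sum vanishes for every affine function. This contradicts Thm.~\ref{th:crf}.

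Now take an invariant potential that is consistent to $L$. By Lemma~\ref{lem:form} we have $V_z=N_z$, so consistency holds for every rule for ties. The method is then consistent to each image of $L$ under permutations of rows and columns, and hence to their average. We may thus assume that $L$ is invariant.

The mean of $L(z,y)$ over $z$ is now constant in $y$. So $L(\mathrm{id},\cdot)$ is affine by \eqref{eq:form}, and it is invariant under conjugation. It is therefore an affine function of the trace, and $L$ is the Hamming distance up to a constant and a positive factor.

The set $\{\mathrm{id},(12),(13),(14)\}$ is a face. Let $q$ have exactly this support. The expected Hamming distance is $2(1-q(\mathrm{id}))<2$ for the identity, and its average over the three transpositions is $2$. So the four outputs cannot tie, and $L$ is not centered. This contradicts Thm.~\ref{th:general}.
\end{proof}

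\section{Non-Decomposable Models}\label{app:negative}

We express centering in homogeneous coordinates, where it passes to faces and to quotients by faces. These two operations reduce any non-decomposable model to the triangle, and the triangle to a polygon for which the condition fails.

\subsection{Balanced Cones and Their Minors}

All cones here are pointed and polyhedral, and their faces include $\{0\}$. For faces $G\subsetneq H$, the \emph{minor} $H/G$ is the image of $H$ in $\spn H/\spn G$. Its faces are the images of the faces between $G$ and $H$.

Let $K$ and $\tilde K$ be cones of dimension $\nu$, with an isomorphism $F\mapsto\tilde F$ of face lattices. Call $(K,\tilde K)$ \emph{balanced} if some subspace $\Lambda\subseteq\spn K\times(\spn\tilde K)^*$ of dimension $\nu+1$ contains, for every face $F$, a point $p_F=(x_F,\xi_F)$ such that
\[
x_F\in\relint F,\qquad \xi_F\geq0\text{ on }\tilde K,\qquad \tilde K\cap\ker\xi_F=\tilde F.
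\]
This is a homogeneous version of the notion in \cite{dobbins}. For a pair $(K,K)$, the isomorphism is always the identity.

\begin{lemma}\label{lem:homog}
If $L$ is centered, the cones over $\calM\times\{1\}$ and $\calQ\times\{1\}$ form a balanced pair.
\end{lemma}
\begin{proof}
The face lattices agree by \eqref{eq:centered}. Let $\Lambda$ consist of the pairs $((x,\lambda),\xi)$ with $\xi(p,\lambda')=s\lambda'-\ip{p}{x-\lambda c}$, where $(x,\lambda,s)\in\R^{r+2}$. For a nonzero face $F$, take $(x,\lambda)=(c_F,1)$ and $s=\max_z\ip{\psi(z)}{c_F-c}$. For the zero face, take $(x,\lambda,s)=(0,0,1)$.
\end{proof}

\begin{lemma}\label{lem:minor}
If $(K,\tilde K)$ is balanced, then so is $(H/G,\tilde H/\tilde G)$.
\end{lemma}
\begin{proof}
Take a maximal chain $F_0\subset\dots\subset F_\nu$ with $F_i=G$ and $F_j=H$, and write $p_l=(x_l,\xi_l)$ for its points. We have $x_0=0$ and $\xi_\nu=0$. The vectors $x_1,\dots,x_\nu$ are independent, and the first $j$ of them span $\spn H$. The forms $\xi_0,\dots,\xi_{\nu-1}$ are independent, and $\xi_i,\dots,\xi_{\nu-1}$ span the annihilator of $\tilde G$. In particular, $p_0,\dots,p_\nu$ is a basis of $\Lambda$.

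Let $G\subseteq F\subseteq H$, and expand $p_F$ in this basis. The coefficients of index above $j$ vanish because $x_F\in\spn H$. Those of index below $i$ vanish because $\xi_F$ annihilates $\tilde G$. So $p_F\in\spn\{p_i,\dots,p_j\}$. Apply to this space the map
\[
(x,\xi)\mapsto\big(x\bmod\spn G,\ \xi|_{\spn\tilde H}\big).
\]
The images of the $p_F$ have the required properties for the two minors. The images of $p_i,\dots,p_j$ belong to a maximal chain of the minor, so they are independent as before. The image space thus has dimension $j-i+1$.
\end{proof}

Let $P$ be the polygon with the twelve vertices
\[
(\pm5,0),\quad(0,\pm5),\quad(\pm4,\pm2),\quad(\pm2,\pm4),
\]
and let $K_P$ be the cone over $P\times\{1\}$. The next lemma is a variant of \cite[Lemma~3.6]{dobbins}, which treats another 12-gon with the same symmetries.

\begin{lemma}\label{lem:polygon}
The pair $(K_P,K_P)$ is not balanced.
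\end{lemma}
\begin{proof}
Suppose that it is. Then $\Lambda$ projects onto $\R^3$, with kernel spanned by $p_{\{0\}}=(0,\omega)$, where $\omega>0$ on $K_P\setminus\{0\}$. So $\Lambda=\{(x,B(x,\cdot)+s\omega)\}$ for a bilinear form $B$. Let $p\neq p'$ be vertices of $P$, and put $x=(p,1)$ and $x'=(p',1)$. The form attached to the ray of $x$ vanishes at $x$ and is positive at $x'$. Hence
\[
\omega(x)B(x,x')-B(x,x)\omega(x')>0.
\]
The left side equals $\ip{V(p)}{p'-p}$, where $V:\R^2\to\R^2$ is a polynomial map of degree at most two.

Replace $V(p)$ by the average of $g^{-1}V(gp)$ over the eight symmetries $g$ of the square. These preserve $P$, so the strict inequalities still hold. The new map is odd, hence linear. It commutes with the symmetries, so $V(p)=\kappa p$ for a scalar $\kappa$. But $\ip{p}{p'-p}=0$ for $p=(4,2)$ and $p'=(5,0)$, a contradiction.
\end{proof}

\subsection{The Triangle Model}

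The cone of a factor graph is generated by the evaluations $f\mapsto f(y)$ on $U$. For faces $G\subsetneq H$, viewed as sets of labels, the minor $H/G$ is generated by the evaluations at $y\in H\setminus G$ on
\[
U(H,G)=\{f|_H: f\in U,\ f=0\text{ on }G\}.
\]
Let $K_\triangle$ and $U_\triangle$ be the cone and the function space of the model on $[k]^3$ with factors $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Every isomorphism between the face lattices of $K_\triangle$ and a cone $\tilde K$ is induced by a linear isomorphism.
\end{lemma}
\begin{proof}
Choose a generator $\tilde x_y$ of the ray of $\tilde K$ corresponding to $y$. Let $\tilde U$ be the space of functions $y\mapsto\xi(\tilde x_y)$ with $\xi$ linear. The face lattice determines the dimension, so $\dim\tilde U=\dim U_\triangle$.

A \emph{line} is a subset of $[k]^3$ obtained by fixing two coordinates. The indicators of lines span $U_\triangle$, and the complement of a line is a face. So for each line $E$, some $f_E\in\tilde U$ is positive on $E$ and zero elsewhere. For distinct $y,y'\in E$, put $\varrho(y,y')=f_E(y')/f_E(y)$.

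A $2\times2\times2$ box is a face whose eight generators are linearly dependent in $K_\triangle$. The corresponding face of $\tilde K$ has the same dimension. So there is a nonzero $\lambda$ on the box with $\sum_y\lambda_yf(y)=0$ for all $f\in\tilde U$. Taking $f=f_E$ gives $\lambda_y+\varrho(y,y')\lambda_{y'}=0$ on each edge of the box. Hence $\lambda$ vanishes nowhere on the box, and $\varrho(y,y')=|\lambda_y|/|\lambda_{y'}|$. The product of $\varrho$ around each square is therefore $1$.

It follows that the product of $\varrho$ along a path is unchanged when two consecutive moves in different coordinates are exchanged. It is also unchanged when two consecutive moves in the same coordinate are merged. So it depends only on the endpoints, and $\varrho(y,y')=\pi(y')/\pi(y)$ for a positive function $\pi$.

Each $f_E$ is now a multiple of $\pi1_E$. Thus $\tilde U\supseteq\pi U_\triangle$, with equality by dimension. This means that the vectors $\tilde x_y/\pi(y)$ satisfy exactly the same linear relations as the generators of $K_\triangle$.
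\end{proof}

The next construction encodes linear equations in a three-way table, in the spirit of the universality theorem of De Loera and Onn \cite{deloera}.

\begin{lemma}[Embedding the polygon]\label{lem:embed}
If $k\geq172$, then $K_P$ is linearly isomorphic to a minor of $K_\triangle$.
\end{lemma}
\begin{proof}
Write labels as $(i,b,j)$, and call $i$ a row and $j$ a column. A \emph{rectangle} is a set $\{i,i'\}\times\{j,j'\}$ of four cells. The \emph{alternating sum} of a matrix $X$ on it is $X_{ij}-X_{ij'}-X_{i'j}+X_{i'j'}$. Given a list of rectangles $E_b$, let
\[
H=\{(i,b,j):(i,j)\in E_b\}.
\]
This is a face, since it is obtained by forbidding values of $(i,b)$ and of $(b,j)$.

The functions in $U_\triangle$ have the form $\alpha(i,b)+\beta(b,j)+X_{ij}$. For each fixed $b$, the first two terms give exactly the functions on $E_b$ with zero alternating sum. So a function $f$ on $H$ extends to $U_\triangle$ if and only if there is one matrix $X$ that has, for every $b$, the same alternating sum on $E_b$ as $f(\cdot,b,\cdot)$.

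We may normalize $X$ to vanish on one row and one column, both named $0$. Using this row and column, the alternating sum of a rectangle can express a single entry, or the difference of two entries in a common row or column.

List nineteen lattice points. Start with $(0,0),(1,0),(0,1)$, continue with
\[
(2,0),\ (4,0),\ (0,2),\ (0,4),\quad (5,0),\ (0,5),\ (4,2),\ (4,-2),\ (2,4),\ (-2,4),
\]
and end with the negatives of the last six. The list contains the vertices of $P$. Each of the sixteen points after the first three has the form $p=p_1+p_2-p_3$, where $p_1,p_2,p_3$ are earlier points, not necessarily distinct.

We assign a cell to each listed point, and impose \emph{constraints}, which are rectangles whose alternating sum must vanish. The first three points receive cells in new rows and columns. For $p=p_1+p_2-p_3$, take two new rows $i,i'$ and two new columns $j,j'$. Assign $(i,j)$ to $p$ and impose
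\[
X_{ij}=X_{ij'}+X_{i'j}-X_{i'j'}.
\]
Then tie the three entries on the right to the cells of $p_1,p_2,p_3$ respectively. A tie between cells $(i_1,j_1)$ and $(i_2,j_2)$ uses a new column $j^*$ and the three constraints
\[
X_{i_1j_1}=X_{i_1j^*}=X_{i_2j^*}=X_{i_2j_2}.
\]
Each step introduces ten entries and ten constraints, which determine these entries uniquely from the earlier ones. The first three cells are free. Therefore the possible values of $X$ on the cells of the listed points are exactly $(g(p))_p$, with $g$ an affine function on $\R^2$.

Finally, for each vertex of $P$, with cell $(i,j)$, add an \emph{output} rectangle $E_b=\{i,0\}\times\{j,0\}$ and mark the label $(i,b,j)$. The construction uses $36$ rows, $84$ columns and $160+12=172$ rectangles, so it fits in $[k]^3$.

Let $G$ be $H$ without the twelve marked labels. The functions of $U_\triangle$ that vanish on $G$ take on the marked labels exactly the values of the affine functions on the vertices of $P$. The choice $g=1$ shows that $G$ is a face. Hence $H/G$ is linearly isomorphic to $K_P$.
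\end{proof}

\subsection{Reduction to the Triangle}

\begin{lemma}\label{lem:reduce}
The cone of a non-decomposable model has a minor linearly isomorphic to $K_\triangle$.
\end{lemma}
\begin{proof}
By \cite{beeri}, the graph has a chordless cycle of length at least four, or a clique contained in no factor.

Suppose first that $1,\dots,l$ is a chordless cycle with $l\geq4$. Fix all other variables and impose $y_3=\dots=y_l$. This defines a face $H$, because consecutive variables share a factor. Each factor meets the cycle in at most two variables, which are then consecutive. Thus $U(H,\emptyset)=U_\triangle$, in the variables $y_1,y_2,y_3$.

Otherwise, let $\{1,\dots,l\}$ be a minimal clique contained in no factor, so that $l\geq3$. Fix all other variables to obtain a face $H$. Then $U(H,\emptyset)$ is spanned by the functions that omit at least one of $y_1,\dots,y_l$. If $l=3$, we are done.

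If $l\geq4$, let $G$ be the face of $H$ on which $(y_4,\dots,y_l)\neq(1,\dots,1)$. A function vanishing on $G$ has the form
\[
f(y)=g(y_1,y_2,y_3)\,1(y_4=\dots=y_l=1).
\]
If $g\in U_\triangle$, then $f\in U(H,G)$. Conversely, let $f\in U(H,G)$, and take its difference between the values $1$ and $2$ in each of $y_4,\dots,y_l$. The result is $g$. This operation removes every term that omits one of $y_4,\dots,y_l$, and each remaining term omits one of $y_1,y_2,y_3$. So $g\in U_\triangle$, and $H/G$ is linearly isomorphic to $K_\triangle$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:graphs}(3)]
Suppose that a consistent method exists. By Thm.~\ref{th:general}, its loss is centered. Lemmas~\ref{lem:homog}, \ref{lem:minor} and \ref{lem:reduce} then give a balanced pair $(K_\triangle,\tilde K)$. By Lemma~\ref{lem:rigid}, $(K_\triangle,K_\triangle)$ is balanced. By Lemmas~\ref{lem:minor} and \ref{lem:embed}, so is $(K_P,K_P)$. This contradicts Lemma~\ref{lem:polygon}.
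\end{proof}

\end{document}
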